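\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\NTK}{\mathrm{NTK}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Wide neural networks: global convergence with feature learning]{Wide neural networks: From the geometry of the NTK to global convergence with feature learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

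\begin{document}

\begin{abstract}
Wide neural networks are known to fit their training data, and to stay close to Gaussian random fields, when they are scaled so that the neural tangent kernel (NTK) does not move.

In the mean field scaling the kernel does move. There the corresponding results for plain gradient flow on general data have been conditional: one assumes that the flow converges, or that the loss decays at some rate. We remove these assumptions for networks with one hidden layer and a sigmoid that saturates at an algebraic rate, such as $\arctan$. For any number of distinct inputs in any dimension, and for all labels outside a closed cone of measure zero, we prove the following.
\begin{itemize}
\item From Gaussian initialization, the infinite width flow converges exponentially to zero loss, and the learned NTK converges to a positive definite matrix. We use no noise, regularization, smallness condition or a priori bound on the trajectory.
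\item With high probability, a network of large width $n$ also converges exponentially. Its outputs and its NTK stay within $O(\sqrt{\log n/n})$ of their limits for all time.
\item The rescaled fluctuations of the network stay within Prokhorov distance $O(n^{-1/2}\log^2 n)$ of a Gaussian random field for all time.
\end{itemize}
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Context}

Carvalho, Costa, Mour\~ao and Oliveira \cite{CCMO} described, for all training times, a network with one hidden layer of large width $n$ and output factor $n^{-1/2}$. Its NTK \cite{JGH} stays close to a constant positive matrix, its outputs converge exponentially to the labels, and its law stays close to a Gaussian one. They asked how this picture relates to the mean field fluctuation theory of \cite{CRBV}, and how their methods could be adapted to parametrizations in which features are learned.

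In the mean field scaling, with output factor $n^{-1}$, the kernel changes by an amount of order one, and nothing obviously keeps it positive. Chizat and Bach \cite{CB} proved that \emph{if} the infinite width flow converges, then its limit is a global minimum. The long time theory of fluctuations \cite{CRBV,GB} assumes in addition a rate of convergence.

\subsection{Summary}

We prove both the convergence and the rate, for a class of sigmoidal activations and almost all labels.

\subsubsection{Infinite width}

In \cite{CCMO} the NTK is viewed as the pushforward of the inverse metric from parameters to outputs. As noted there, the pushforward is not a tensor field, since networks with the same outputs can have different kernels. We treat it instead as a relation between outputs, kernels and parameter norms. Taken over all widths at once, this relation is a subanalytic subset of a finite dimensional space. A Sard type argument then shows that, for generic labels, a flow whose loss does not tend to zero has a residual that converges \emph{on time average} to a single nonzero vector. This holds even if the parameters diverge.

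Convergence on average allows the residual to make large excursions at arbitrarily late times. Such excursions can destroy the trapping regions of \cite{CB}. We construct a trapping region at infinity, among saturated neurons, that survives them. The output weights in this region grow linearly in time, whereas the dissipation of the loss allows only growth of order $\sqrt t$. So the loss tends to zero. The same Sard type argument then bounds the kernel from below.

\subsubsection{Finite width}

Once the infinite network converges exponentially, a continuity argument like that of \cite{CCMO} controls finite networks uniformly in time. Linearizing it gives the Gaussian approximation.

\subsection{Main results}

A neuron has parameters $\theta=(a,u,c)\in\R\times\R^{d+1}\times\R$, where $a$ and $c$ are the output weight and bias, and $u$ collects the input weights and bias. For $x\in\R^d$ put $\bar x=(x,1)$ and
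\begin{equation}\label{eq:net}
p_\theta(x)=a\,\sigma(u\cdot\bar x)+c,\qquad f^{(n)}(x)=\frac1n\sum_{j=1}^n p_{\theta_j}(x).
\end{equation}
We fix distinct inputs $X_1,\dots,X_N\in\R^d$ and labels $Y\in\R^N$. The $\theta_j$ are drawn independently from a law $\mu_0$, and are all trained by
\begin{equation}\label{eq:gf}
\dot\theta_j=-n\,\nabla_{\theta_j}\mathcal L,\qquad \mathcal L=\frac12\sum_{i=1}^N\big(f^{(n)}(X_i)-Y_i\big)^2 .
\end{equation}
We make two assumptions throughout.
\begin{itemize}
\item[(S)] The activation $\sigma$ is odd, bounded, $C^1$ and globally subanalytic, and $\sigma'$ is Lipschitz and everywhere positive.
\item[(I)] We have $\int e^{\e|\theta|^2}d\mu_0<\infty$ for some $\e>0$. There is $A_0>0$ such that $\mu_0(|a|\le A_0,\ u\in O)>0$ for every nonempty open $O\subset\R^{d+1}$.
\end{itemize}
Globally subanalytic functions are reviewed in Appendix \ref{app:tame}. Assumption (S) holds for $\arctan z$, for the softsign $z/(1+|z|)$ and for $z/\sqrt{1+z^2}$. Assumption (I) holds for every nondegenerate Gaussian law. It also holds if $u$ is Gaussian and the output layer starts at zero.

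\subsubsection{Infinite width}

At infinite width, \eqref{eq:gf} becomes a flow of probability measures $\mu_t$, recalled in Section \ref{ss:setup}. Its output and kernel are
$$f^\infty_t(x)=\int p_\theta(x)\,d\mu_t,\qquad \NTK^\infty_t(x,x')=\int\nabla_\theta p_\theta(x)\cdot\nabla_\theta p_\theta(x')\,d\mu_t .$$
The following is the principal result of the paper.

\begin{mainthm}[Short version of Theorem \ref{thm:inf}]\label{thm:A}
There is a closed cone $\Sigma\subset\R^N$ of measure zero, depending only on $\sigma$ and the inputs, with the following property. For every $Y\notin\Sigma$ and every $\mu_0$ satisfying \textup{(I)}, the matrix $\NTK^\infty_t(X_i,X_j)$ converges as $t\to\infty$, its limit has smallest eigenvalue $\lambda_\infty>0$, and
$$\max_i|f_t^\infty(X_i)-Y_i|\le Ce^{-\lambda_\infty t}\qquad\text{for all }t\ge0 .$$
\end{mainthm}

\begin{remark}
Multiplying the network by $\alpha>0$ is equivalent, up to a change of time, to dividing the labels by $\alpha$. Since $\Sigma$ is a cone, Theorem \ref{thm:A} covers every $\alpha$. Large $\alpha$ is the lazy regime \cite{COB}. For small $\alpha$ and nonconstant labels, the output weights must travel a mean distance of order at least $1/\alpha$.
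\end{remark}

\subsubsection{Finite width}

Let $Y\notin\Sigma$. Write $f_t^{(n)}$ for the network \eqref{eq:net} at time $t$.

\begin{mainthm}[Short version of Theorem \ref{thm:fin}]\label{thm:B}
For large $n$, with probability at least $1-n^{-2}$, the loss of $f^{(n)}_t$ tends to zero exponentially. On the same event, its outputs and NTK on a given bounded set of inputs stay within $C\sqrt{\log n/n}$ of those of the infinite network for all $t\ge0$.
\end{mainthm}

Let $\pi$ denote the Prokhorov distance. Thus $\pi(\mathbb P,\mathbb P')$ is the infimum of the $\rho>0$ such that $\mathbb P(A)\le \mathbb P'(A^\rho)+\rho$ for all Borel sets $A$, where $A^\rho$ is the $\rho$-neighbourhood of $A$.

\begin{mainthm}[Short version of Theorem \ref{thm:clt}]\label{thm:C}
Assume also that $\sigma\in C^3$, and fix $x_1,\dots,x_k\in\R^d$. Let $\mathbb P^{(n)}(t)$ be the joint law of $\sqrt n\,(f^{(n)}_t-f^\infty_t)$ at these points. There are centred Gaussian laws $\mathbb P^\infty(t)$ such that, for all $n\ge2$,
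$$\sup_{t\ge0}\ \pi\big(\mathbb P^{(n)}(t),\mathbb P^\infty(t)\big)\le C\,\frac{(\log n)^2}{\sqrt n}.$$
\end{mainthm}

\begin{remark}
The results have three limitations.
\begin{itemize}
\item Assumption (S) forces saturation at an algebraic rate. It allows activations that agree with $\tanh$ on any given compact interval, but not $\tanh$ itself.
\item Labels perturbed by any noise with a density lie outside $\Sigma$ almost surely. However, $\Sigma$ contains the exact outputs of networks with fewer than $N$ parameters. We do not know whether Theorem \ref{thm:A} holds on $\Sigma$.
\item The proof uses compactness. The constants and the required width depend on $\sigma$, $\mu_0$ and the data in a way that we do not estimate.
\end{itemize}
\end{remark}

\subsection{Related works}

The mean field description is due to \cite{CB,MMN,RV,SS}. Chizat and Bach \cite{CB} introduced the argument that a nonoptimal limit would make a set of neurons escape to infinity, and we follow this strategy. Wojtowytsch \cite{W} weakened their convergence hypothesis, for ReLU networks, to convergence of the potential that drives the neurons. Petit, Poon and Peyr\'e \cite{PPP} treat many activations with sub-Gaussian initializations of full support, again assuming that the flow converges. These works allow general data distributions, while we need a finite training set. In exchange, we assume nothing about the trajectory and we obtain a rate.

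Exponential rates are known in the lazy regime \cite{COB}, for linearly independent inputs \cite{CVB}, and for Langevin dynamics, where noise changes the minimizer \cite{Ch,NWS}. Polynomial rates near a target are proved in \cite{CCCF}. To our knowledge, no earlier result gives global convergence of \eqref{eq:gf} for these activations from Gaussian initialization, with arbitrary inputs and labels of arbitrary size.

For the fluctuations, Chen, Rotskoff, Bruna and Vanden-Eijnden \cite{CRBV} prove a central limit theorem at fixed times. They study its long time limit assuming, among other things, that $\int t\,\mathcal L_t^{1/2}dt<\infty$. The Gaussian field of Theorem \ref{thm:C} is theirs. Glasgow and Bruna \cite{GB} bound the finite width error uniformly in time assuming $\int\mathcal L_t^{1/2}dt<\infty$, and reach the Monte Carlo rate under faster decay. Theorem \ref{thm:A} establishes all these decay hypotheses in our setting. Our deduction of Theorems \ref{thm:B} and \ref{thm:C} from it is a perturbation argument in the spirit of \cite{CCMO,CRBV,GB}.

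Among the tools, Carath\'eodory's theorem is a standard way to reduce an infinite network to a finite one; see \cite{Ba}. Proposition \ref{prop:iso} is modelled on the Sard theorem for asymptotic critical values of Kurdyka, Orro and Simon \cite{KOS}, and on the isotropy of subanalytic conormal sets \cite[Ch.~VIII]{KS}. Asymptotic critical values were applied to networks of fixed width in \cite{KGDJ}. Lemma \ref{lem:walls} is a continuous relative of the boundedness of successive projections onto hyperplanes \cite{ADW}.

\section{The geometry of outputs and kernels}

\subsection{The networks and their flow}\label{ss:setup}

Put
$$P(\theta)=\big(p_\theta(X_i)\big)_{i=1}^N,\qquad \kk(\theta)=DP(\theta)DP(\theta)^\top,\qquad V_\eta(\theta)=\eta\cdot P(\theta)\quad(\eta\in\R^N).$$
Since $V_\eta=a\,\partial_aV_\eta+c\,\partial_cV_\eta$, we have
\begin{equation}\label{eq:euler}
|V_\eta(\theta)|\le|\theta|\,|\nabla V_\eta(\theta)|.
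\end{equation}
A \emph{network} is a probability measure $\mu$ on $\R^{d+3}$ with finite second moment. Its outputs, kernel matrix and size are
$$F(\mu)=\int P\,d\mu,\qquad K(\mu)=\int\kk\,d\mu,\qquad M(\mu)=\int(1+|\theta|^2)\,d\mu .$$
Note that $\eta^\top K(\mu)\eta=\int|\nabla V_\eta|^2d\mu$.

For a continuous path $r$ in $\R^N$, let $\Theta^r_t$ be the flow, from time $0$ to time $t$, of
\begin{equation}\label{eq:neuron}
\dot\theta=-\nabla V_{r(t)}(\theta).
\end{equation}
Training from $\mu_0$ is the solution of
\begin{equation}\label{eq:mf}
\mu_t=(\Theta^r_t)_*\mu_0,\qquad r(t)=F(\mu_t)-Y .
\end{equation}
It exists for all time and is unique, by Lemma \ref{lem:flow}. We call $r$ the residual. When the initial measure is $\mu_0^{(n)}=\frac1n\sum_j\delta_{\theta_j}$, equation \eqref{eq:mf} is exactly \eqref{eq:gf}.

Write $\Theta_t=\Theta^r_t$, $K_t=K(\mu_t)$ and $M_t=M(\mu_t)$. Differentiation and the Cauchy--Schwarz inequality give
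\begin{equation}\label{eq:energy}
\dot r=-K_tr,\qquad -\frac12\frac{d}{dt}|r|^2=r^\top K_tr=\int|\dot\Theta_t|^2d\mu_0,\qquad\Big|\frac d{dt}\sqrt{M_t}\Big|\le\sqrt{r^\top K_tr}.
\end{equation}
Hence $|r|$ is nonincreasing, and
\begin{equation}\label{eq:sqrt}
\int_0^\infty r^\top K_tr\,dt<\infty,\qquad M_t\le C(1+t).
\end{equation}

\subsection{The pushforward as a relation}

From now on we say \emph{tame} for globally subanalytic.

\begin{lemma}\label{lem:cara}
Let $n_*=N^2+N+2$. For every network $\mu$ there is a network $\sum_{j=1}^{n_*}m_j\delta_{\theta_j}$, with all $m_j>0$, that has the same $F$, $K$ and $M$. In particular, the set of all triples $(F(\mu),K(\mu),M(\mu))$ is tame.
\end{lemma}

\begin{proof}
The mean of an integrable random vector with values in a subset of a finite dimensional space lies in the convex hull of that subset; see \cite{BT}. Apply this to $(P,\kk,1+|\theta|^2)$, which has $n_*-1$ components, and use Carath\'eodory's theorem. Atoms may be repeated to make all weights positive. The set of triples is therefore the image of a semialgebraic set under a tame map.
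\end{proof}

We now record where the kernel can degenerate. Let $\Lambda\subset\R^N\times S^{N-1}$ consist of the pairs $(y,\xi)$ such that, for every $\e>0$, there are a network $\mu$ and a vector $\eta$ with
\begin{equation}\label{eq:Lambda}
|F(\mu)-y|<\e,\qquad|\eta-\xi|<\e,\qquad M(\mu)\,\eta^\top K(\mu)\eta<\e^2 .
\end{equation}
The set $\Lambda$ is closed, and it is tame by Lemma \ref{lem:cara}.

For $\alpha>0$, the map $(a,u,c)\mapsto(\alpha a,u,\alpha c)$ multiplies $F$ by $\alpha$. It multiplies $M$ and $\eta^\top K\eta$ by at most $\max(1,\alpha^2)$. Thus
\begin{equation}\label{eq:cone}
(y,\xi)\in\Lambda\quad\Longrightarrow\quad(\alpha y,\xi)\in\Lambda .
\end{equation}

The next result says that a direction of degeneracy is always normal to the set of outputs where it occurs. It is proved in Appendix \ref{app:tame}.

\begin{proposition}\label{prop:iso}
Every tame $C^1$ curve $s\mapsto(y(s),\xi(s))$ in $\Lambda$ satisfies $\xi\cdot y'=0$.
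\end{proposition}

\subsection{The exceptional labels}

The residuals at which training might stall are collected in
$$\cR(Y)=\{r\in\R^N\setminus\{0\}:\ (Y+r,\ r/|r|)\in\Lambda\}.$$
Let $\Sigma_0$ be the projection of $\Lambda$ to $\R^N$. Let $\Sigma_1$ be the set of $Y$ for which $\cR(Y)$ contains two different vectors of equal norm. Define
$$\Sigma=\overline{\Sigma_0\cup\Sigma_1}.$$

\begin{proposition}\label{prop:generic}
The set $\Sigma$ is a closed tame cone of dimension less than $N$. For $Y\notin\Sigma$:
\begin{enumerate}[(i)]
\item different elements of $\cR(Y)$ have different norms;
\item there is $\e_0>0$ such that every network with $|F(\mu)-Y|<\e_0$ satisfies $M(\mu)\,\lambda_{\min}(K(\mu))\ge\e_0^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Both $\Sigma_0$ and $\Sigma_1$ are tame, and they are cones by \eqref{eq:cone}. By fact (T3) of Appendix \ref{app:tame}, the dimension bound follows if they have empty interior.

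Suppose that $\Sigma_0$ has an interior point. By (T2) and (T3), there is a tame $C^1$ map $\xi$ on a ball with $(y,\xi(y))\in\Lambda$. Applying Proposition \ref{prop:iso} along the coordinate lines gives $\xi=0$. This is impossible for a unit vector.

Suppose that $\Sigma_1$ has an interior point. In the same way we obtain tame $C^1$ maps $r_1,r_2$ on a ball, with $r_l(Y)\in\cR(Y)$, $r_1\ne r_2$ and $|r_1|=|r_2|$. Along the $i$-th coordinate line, with direction $e_i$, Proposition \ref{prop:iso} gives $r_l\cdot(e_i+\partial_ir_l)=0$. In other words,
$$r_l=-\tfrac12\nabla_Y|r_l|^2 .$$
As $|r_1|=|r_2|$ on the ball, we get $r_1=r_2$, a contradiction.

Statement (i) is the condition $Y\notin\Sigma_1$. If (ii) fails, there are networks $\mu^j$ and unit vectors $\eta_j$ with $F(\mu^j)\to Y$ and $M(\mu^j)\,\eta_j^\top K(\mu^j)\eta_j\to0$. A subsequence of the $\eta_j$ converges, so $Y\in\Sigma_0$.
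\end{proof}

\section{Convergence of training for infinite networks}

\begin{theorem}\label{thm:inf}
Assume \textup{(S)} and \textup{(I)}, and let $Y\notin\Sigma$. Then there is a network $\mu_\infty$ with $F(\mu_\infty)=Y$ and $\lambda_\infty:=\lambda_{\min}(K(\mu_\infty))>0$ such that the solution of \eqref{eq:mf} satisfies
$$|r(t)|+\|K_t-K(\mu_\infty)\|+\mathcal W_2(\mu_t,\mu_\infty)\le Ce^{-\lambda_\infty t}\qquad\text{for all }t\ge0 .$$
Here $\mathcal W_2$ is the quadratic Wasserstein distance.
\end{theorem}

We need two intermediate results. The first describes a flow that stalls.

\begin{lemma}\label{lem:cesaro}
Let $Y\notin\Sigma$ and suppose that $\lim_{t\to\infty}|r(t)|>0$. Then there is $r_*\neq0$ such that
\begin{equation}\label{eq:cesaro}
\lim_{T\to\infty}\frac1T\int_0^T|r(t)-r_*|\,dt=0 .
\end{equation}
\end{lemma}

\begin{proof}
Put $E(t)=M_t\,r^\top K_tr$. By \eqref{eq:sqrt} and dominated convergence,
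\begin{equation}\label{eq:Eavg}
\frac1T\int_0^TE\,dt\le C\int_0^T\frac{1+t}{T}\,r^\top K_tr\,dt\longrightarrow0 .
\end{equation}
In particular, there are sequences $t_j\to\infty$ with $E(t_j)\to0$. For any such sequence, every limit point of $r(t_j)$ has norm $\lim|r(t)|$, and lies in $\cR(Y)$ by \eqref{eq:Lambda}. By Proposition \ref{prop:generic}(i), there is only one such vector. Call it $r_*$.

Consequently, for each $\e>0$ there are $\delta>0$ and $t_0$ such that $|r(t)-r_*|\le\e$ whenever $t\ge t_0$ and $E(t)\le\delta$. For all $t\ge t_0$ we then have
$$|r(t)-r_*|\le\e+2|r(0)|\,E(t)/\delta .$$
Average in time, use \eqref{eq:Eavg}, and let $\e\to0$.
\end{proof}

The second result concerns a single neuron driven by a prescribed residual. It is proved in Appendix \ref{app:escape}.

\begin{proposition}\label{prop:escape}
Let $r:[0,\infty)\to\R^N$ be bounded and continuous, and suppose that \eqref{eq:cesaro} holds with $r_*\ne0$. Given $A_0>0$, there are $g>0$, $T_0\ge1$ and a nonempty open set $O\subset\R^{d+1}$ with the following property. Every solution of \eqref{eq:neuron} with $|a(0)|\le A_0$ and $u(0)\in O$ satisfies
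$$a(T)\ge gT/2\qquad\text{for }T=T_0,\,2T_0,\,4T_0,\dots$$
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:inf}]
Suppose that $r(t)$ does not tend to zero. Lemma \ref{lem:cesaro} and Proposition \ref{prop:escape} then give arbitrarily large times $T$ at which
$$M_T\ge\mu_0(|a|\le A_0,\ u\in O)\,g^2T^2/4 .$$
The coefficient of $T^2$ is positive by (I). This contradicts \eqref{eq:sqrt}, so $r(t)\to0$.

By Proposition \ref{prop:generic}(ii), we have $M_t\lambda_{\min}(K_t)\ge\e_0^2$ from some time $t_0$ on. If $r$ vanishes at some time, the flow is stationary afterwards. For $t\ge t_0$ with $r(t)\neq0$, \eqref{eq:energy} gives
$$-\frac d{dt}|r|=\frac{r^\top K_tr}{|r|}\ge\frac{\e_0}{\sqrt{M_t}}\sqrt{r^\top K_tr}\ge\e_0\Big|\frac d{dt}\log\sqrt{M_t}\Big| .$$
Integrating, we see that $M_t$ is bounded. Hence $\lambda_{\min}(K_t)\ge\lambda$ for some $\lambda>0$ and all $t\ge t_0$, and $|r(t)|\le Ce^{-\lambda t}$.

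Now $r$ is integrable, so Lemma \ref{lem:flow} gives $|\dot\Theta_t(\theta)|\le C(1+|\theta|)|r(t)|$ for all $t$. Thus $\Theta_t$ converges pointwise to a map $\Theta_\infty$. Put $\mu_\infty=(\Theta_\infty)_*\mu_0$. The functions $P$ and $\kk$ have local Lipschitz constants of polynomial growth. Therefore $F(\mu_\infty)=Y$ and
\begin{equation}\label{eq:tail}
\|K_t-K(\mu_\infty)\|+\mathcal W_2(\mu_t,\mu_\infty)\le C\int_t^\infty|r|\,ds .
\end{equation}
It follows that $\lambda_\infty\ge\lambda$ and $\lambda_{\min}(K_t)\ge\lambda_\infty-Ce^{-\lambda t}$. From $\dot r=-K_tr$ we get $|r(t)|\le Ce^{-\lambda_\infty t}$. Substituting this in \eqref{eq:tail} completes the proof.
\end{proof}

\section{Training at large, but finite, width}

In this section $Y\notin\Sigma$, and $r$, $\Theta_t$, $\mu_t$, $K_t$ refer to the infinite network. A superscript $(n)$ marks the same objects for the flow started at $\mu_0^{(n)}$. We fix a ball $\mathcal X\subset\R^d$ containing the training inputs, and put
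$$\e_n=\sqrt{\log n/n},\qquad\Delta=r^{(n)}-r,\qquad D(t)=\int_0^t|\Delta|\,ds .$$
Constants $C$ do not depend on $n$ or $t$. The letter $W$ denotes functions of the form $Ce^{C|\theta|}$. By (I), these have finite moments of all orders.

\subsection{Convergence of the outputs}

\begin{theorem}\label{thm:fin}
For all large $n$, with probability at least $1-n^{-2}$, the following hold for all $t\ge0$ and $x,x'\in\mathcal X$.
\begin{enumerate}[(i)]
\item The kernel follows its limit: $|\NTK^{(n)}_t(x,x')-\NTK^\infty_t(x,x')|\le C\e_n$.
\item The outputs reach the labels: $|r^{(n)}(t)|\le Ce^{-(\lambda_\infty-C\e_n)t}$.
\item The network follows its limit: $|f^{(n)}_t(x)-f^\infty_t(x)|+D(t)\le C\e_n$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:inf} enters through the following linear estimate.

\begin{lemma}\label{lem:linear}
Let $\chi:[0,T]\to\R^N$ be $C^1$, and let $\beta,\varphi\ge0$ be integrable, with $\int_0^T\beta\le b$. If
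$$|\dot\chi+K_t\chi|\le\beta(t)\int_0^t|\chi|\,ds+\varphi(t),$$
then $\int_0^T|\chi|\le C_b\big(|\chi(0)|+\int_0^T\varphi\big)$, where $C_b$ does not depend on $T$.
\end{lemma}

\begin{proof}
By Theorem \ref{thm:inf}, the propagator of $\dot\chi=-K_t\chi$ from time $s$ to time $t\ge s$ has norm at most $Ce^{-\lambda_\infty(t-s)}$. Put $I(t)=\int_0^t|\chi|$. Duhamel's formula and Fubini's theorem give
$$I(t)\le C|\chi(0)|+C\int_0^t(\beta I+\varphi)\,ds .$$
The claim follows from Gr\"onwall's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fin}]
Let $\phi(\theta)$ be either $p_\theta(x)$ or $\nabla p_\theta(x)\cdot\nabla p_\theta(x')$, and put
$$\mathcal E^\phi_t=\int\phi\circ\Theta_t\;d(\mu_0^{(n)}-\mu_0).$$
By Lemma \ref{lem:flow} and Theorem \ref{thm:inf}, $\phi\circ\Theta_t$ is bounded by $W$. It is also $W$-Lipschitz in the bounded parameter $(e^{-\lambda_\infty t},x,x')$. By Lemma \ref{lem:conc}, outside an event of probability $O(n^{-3})$ we have $|\mathcal E^\phi_t|\le C\e_n$ for all $t,x,x'$. We may also assume $\int W d\mu_0^{(n)}\le C$ for the finitely many functions $W$ used below.

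Suppose that $D(T)\le1$. Then $\int_0^T|r^{(n)}|\le\int_0^\infty|r|+1$. By Lemma \ref{lem:flow}, $|\phi\circ\Theta^{(n)}_t-\phi\circ\Theta_t|\le WD(t)$ for $t\le T$. Hence
\begin{equation}\label{eq:compare}
\Big|\int\phi\,d\mu_t^{(n)}-\int\phi\,d\mu_t\Big|\le C\big(\e_n+D(t)\big).
\end{equation}
In particular, $|\Delta(0)|\le C\e_n$ and $\|K^{(n)}_t-K_t\|\le C(\e_n+D(t))$. Moreover,
\begin{equation}\label{eq:Delta}
\dot\Delta+K_t\Delta=-(K^{(n)}_t-K_t)\,r^{(n)} .
\end{equation}
Lemma \ref{lem:linear}, with $\beta=C|r^{(n)}|$ and $\varphi=C\e_n|r^{(n)}|$, gives $D(T)\le C\e_n$.

For large $n$ this is less than $1/2$. Since $D$ is continuous and $D(0)=0$, it never reaches $1$. So $D\le C\e_n$ for all time, and \eqref{eq:compare} gives (i) and (iii). Finally,
$$\lambda_{\min}(K^{(n)}_t)\ge\lambda_\infty-Ce^{-\lambda_\infty t}-C\e_n ,$$
which gives (ii).
\end{proof}

The Borel--Cantelli lemma yields the following consequence.

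\begin{corollary}
Draw one infinite sequence of independent neurons from $\mu_0$. Almost surely, for all sufficiently large $n$, the network formed by the first $n$ neurons trains to zero loss at an exponential rate.
\end{corollary}

\subsection{The Gaussian random field along training}

Assume now that $\sigma\in C^3$. Its first three derivatives are then bounded; see Appendix \ref{app:tame}. Let $J_{t,s}(\theta)$ solve
$$\partial_tJ_{t,s}=-\nabla^2V_{r(t)}(\Theta_t(\theta))\,J_{t,s},\qquad J_{s,s}=\mathrm{Id}.$$
Let $\phi$ be either an entry of $\kk$ or the function $p^x:\theta\mapsto p_\theta(x)$, with $x\in\mathcal X$. For $s\le t$ define the row vectors
$$\gamma^\phi_{t,s}=D\phi(\Theta_t)\,J_{t,s}\,DP(\Theta_s)^\top,\qquad\Gamma^\phi_{t,s}=\int\gamma^\phi_{t,s}\,d\mu_0 .$$
We read $\Gamma^\kk_{t,s}$ entrywise, so that it maps vectors to matrices. Since $r$ is integrable, Gr\"onwall's inequality gives $\|J_{t,s}\|\le W$. Therefore $\gamma^\phi_{t,s}$ is bounded by $W$ and is $W$-Lipschitz in $(e^{-\lambda_\infty t},e^{-\lambda_\infty s},x)$. In particular, $\Gamma^\phi$ is bounded.

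For each $\theta$, let $\zeta^\theta$ solve the linear equation
\begin{equation}\label{eq:zeta}
\dot\zeta+K_t\zeta=-\Big(\kk(\Theta_t(\theta))-K_t-\int_0^t\Gamma^\kk_{t,s}\zeta(s)\,ds\Big)r(t),\qquad\zeta(0)=P(\theta)-F(\mu_0).
\end{equation}
This is a differentiated form of the Volterra equation of \cite{CRBV}. The influence of a neuron initialized at $\theta$ on the trained output is
$$\psi_{t,x}(\theta)=p^x(\Theta_t(\theta))-f_t^\infty(x)-\int_0^t\Gamma^{p^x}_{t,s}\,\zeta^\theta(s)\,ds .$$
Lemma \ref{lem:linear} gives $\int_0^\infty|\zeta^\theta|\le C(1+|\theta|^2)$, and so
\begin{equation}\label{eq:psi}
|\psi_{t,x}(\theta)|\le C(1+|\theta|^2)\qquad\text{for all }t\ge0,\ x\in\mathcal X .
\end{equation}
The $\mu_0$-average of $\zeta^\theta$ solves a homogeneous equation with zero initial value. It therefore vanishes, and $\int\psi_{t,x}\,d\mu_0=0$. Let $G_t$ be the centred Gaussian field on $\mathcal X$ with covariance $\int\psi_{t,x}\psi_{t,x'}\,d\mu_0$.

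\begin{theorem}\label{thm:clt}
For all large $n$, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:lin}
\sup_{t\ge0,\ x\in\mathcal X}\Big|f^{(n)}_t(x)-f^\infty_t(x)-\int\psi_{t,x}\,d\mu_0^{(n)}\Big|\le C\,\frac{\log n}{n}.
\end{equation}
Fix $x_1,\dots,x_k\in\mathcal X$. Let $\mathbb P^{(n)}(t)$ and $\mathbb P^\infty(t)$ be the laws of $\sqrt n(f_t^{(n)}-f^\infty_t)$ and of $G_t$ at these points. Then, for all $t\ge0$ and $n\ge2$,
$$\pi\big(\mathbb P^{(n)}(t),\mathbb P^\infty(t)\big)\le Cn^{-1/2}(\log n)^2 .$$
\end{theorem}

\begin{proof}
We work on the event used in the proof of Theorem \ref{thm:fin}. By Lemma \ref{lem:conc}, we may also assume that $|\int\gamma^\phi_{t,s}\,d\mu_0^{(n)}-\Gamma^\phi_{t,s}|\le C\e_n$, uniformly in $t,s,x$.

The difference $\vartheta_t=\Theta^{(n)}_t-\Theta_t$ satisfies $|\vartheta_t|\le W\e_n$. By Taylor's formula,
$$\dot\vartheta_t=-\nabla^2V_{r(t)}(\Theta_t)\,\vartheta_t-DP(\Theta_t)^\top\Delta+O\big(W(\e_n^2|r|+\e_n|\Delta|)\big).$$
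The error term has time integral $O(W\e_n^2)$. Duhamel's formula and a Taylor expansion of $\phi$ now give
$$\phi(\Theta_t^{(n)})=\phi(\Theta_t)-\int_0^t\gamma^\phi_{t,s}\Delta(s)\,ds+O(W\e_n^2).$$
Averaging over $\mu_0^{(n)}$, we obtain
\begin{equation}\label{eq:second}
\int\phi\,d\mu^{(n)}_t-\int\phi\,d\mu_t=\mathcal E_t^\phi-\int_0^t\Gamma^\phi_{t,s}\Delta(s)\,ds+O(\e_n^2).
\end{equation}

Put $\chi=\Delta-\int\zeta^\theta d\mu_0^{(n)}$, so that $\chi(0)=0$. In \eqref{eq:Delta} write $r^{(n)}=r+\Delta$, use \eqref{eq:second} for the entries of $\kk$, and subtract the $\mu_0^{(n)}$-average of \eqref{eq:zeta}. The result is
$$|\dot\chi+K_t\chi|\le C|r|\int_0^t|\chi|\,ds+C\e_n^2|r|+C\e_n|\Delta| .$$
Lemma \ref{lem:linear} gives $\int_0^\infty|\chi|\le C\e_n^2$. Together with \eqref{eq:second} for $\phi=p^x$, this proves \eqref{eq:lin}.

Let $\psi=(\psi_{t,x_1},\dots,\psi_{t,x_k})$, and let $\theta_j$ denote the initial parameters. By \eqref{eq:lin}, $\mathbb P^{(n)}(t)$ is within Prokhorov distance $Cn^{-1/2}\log n$ of the law of $n^{-1/2}\sum_j\psi(\theta_j)$.

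We use the following theorem of Zaitsev \cite{Z}. A sum of independent centred vectors in $\R^k$, each of norm at most $\tau$, is within Prokhorov distance $C_k\tau(1+|\log\tau|)$ of the centred Gaussian with the same covariance. The covariance may be degenerate.

Choose $C'$ so that $\mu_0(|\theta|^2>C'\log n)\le Cn^{-8}$. Replace $\psi$ by zero on this set and recentre it. By \eqref{eq:psi} and the Cauchy--Schwarz inequality, the recentring constant and the change of covariance are $O(n^{-4})$. Thus the normalized sum changes by $O(n^{-7/2})$ outside an event of probability $O(n^{-7})$. The square root of the covariance changes by $O(n^{-2})$, so the Gaussian law changes by $O(n^{-1})$ in Prokhorov distance. Zaitsev's theorem, with $\tau=Cn^{-1/2}\log n$, finishes the proof for large $n$. The remaining values of $n$ are covered by increasing $C$.
\end{proof}

\appendix

\section{Globally subanalytic sets}\label{app:tame}

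\subsection{Standard facts}

The globally subanalytic, or tame, sets form the smallest class that contains the semialgebraic sets and the graphs of analytic functions restricted to compact boxes, and is closed under Boolean operations, products and projections. Hence any set defined from tame sets by a first order formula is tame. A function is tame if its graph is. For example, $\arctan$ is tame because $\arctan z=\pi/2-\arctan(1/z)$ for $z\ge1$. We use the following facts from \cite{vdD,vdDM}.
\begin{itemize}
\item[(T1)] \emph{Power asymptotics.} A tame function on $(0,1)$ either vanishes near $0$ or is asymptotic to $b\e^\nu$ as $\e\to0$, with $b\neq0$ and $\nu\in\mathbb Q$. The same holds at infinity.
\item[(T2)] \emph{Choice.} A tame family of nonempty sets has a tame selection.
\item[(T3)] \emph{Cell decomposition.} A tame subset of $\R^N$ with empty interior has a closure of dimension less than $N$, and hence of measure zero. A tame map on a set with nonempty interior is $C^1$ on some ball.
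\item[(T4)] \emph{Monotonicity.} Let $I$ be an open interval, and take finitely many tame functions of $(s,\e)\in I\times(0,1)$. There are a compact interval $I'\subset I$ of positive length and $\e_1>0$ such that, on $I'\times(0,\e_1)$, each function is $C^1$ and monotone in $s$.
\end{itemize}
For (T4), decompose $I\times(0,1)$ into cells such that, on each open cell, the functions are $C^1$ and their $s$-derivatives have constant sign. The lowest cell over an open interval has the form $\{0<\e<b(s)\}$ with $b$ continuous. It therefore contains a rectangle of the required form.

Derivatives of tame functions are tame. By (T1), the derivative of a bounded tame function tends to zero at infinity. So all continuous derivatives of $\sigma$ are bounded. Moreover, $\sigma'$ is even, positive and integrable. Hence there are $\kappa,C_\sigma>0$ with
\begin{equation}\label{eq:kappa}
\lim_{|z|\to\infty}|z|^{1+\kappa}\sigma'(z)=C_\sigma,\qquad\sigma'(z)\le C|z|^{-1-\kappa}\quad(z\ne0).
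\end{equation}

\subsection{Degenerate directions are normal (Proof of Proposition \ref{prop:iso})}

If the claim fails, then $\xi\cdot y'$ is nonzero and of constant sign on some open interval $I$. By Lemma \ref{lem:cara} and (T2), there are tame functions $\eta$, $\theta_j$ and $m_j>0$ of $(s,\e)\in I\times(0,1)$ such that $\mu=\sum_{j\le n_*}m_j\delta_{\theta_j}$ and $\eta$ satisfy \eqref{eq:Lambda} at $(y(s),\xi(s))$. Write $F=F(\mu)$ and $M=M(\mu)$.

By (T4), we may assume that $M$, the $m_j$, and all coordinates of $F$ and of the $\theta_j$ are $C^1$ and monotone in $s$ on $I'\times(0,\e_1)$.

For each $s\in I'$, (T1) assigns a rational exponent to each of $M,m_1,\dots,m_{n_*}$ as $\e\to0$. Since $I'$ is uncountable, there are $s_0<s_1$ in $I'$ with the same list of exponents. By monotonicity, for all small $\e$,
\begin{equation}\label{eq:ratio}
\frac{M(s,\e)}{M(s',\e)}\le C,\qquad\frac{m_j(s,\e)}{m_j(s',\e)}\le C\qquad\text{for all }s,s'\in[s_0,s_1].
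\end{equation}
Here and below, $C$ does not depend on $\e$.

The definition of $M$, the last inequality of \eqref{eq:Lambda}, and \eqref{eq:euler} give, in turn,
$$|\theta_j|\le\sqrt{M/m_j},\qquad|\nabla V_\eta(\theta_j)|\le\frac{\e}{\sqrt{m_jM}},\qquad|V_\eta(\theta_j)|\le\frac\e{m_j}.$$
Differentiating $F=\sum_jm_jP(\theta_j)$, we obtain
\begin{align*}
|\eta\cdot\partial_sF|&=\Big|\sum_j\big(V_\eta(\theta_j)\,\partial_sm_j+m_j\nabla V_\eta(\theta_j)\cdot\partial_s\theta_j\big)\Big|\\
&\le\e\sum_j\Big(|\partial_s\log m_j|+\sqrt{m_j/M}\,|\partial_s\theta_j|\Big).
\end{align*}
Each term of the last sum has bounded integral over $[s_0,s_1]$. For $|\partial_s\log m_j|$, this follows from monotonicity and \eqref{eq:ratio}. For the other term, monotonicity bounds the variation of each coordinate of $\theta_j$ by
$$|\theta_j(s_0,\e)|+|\theta_j(s_1,\e)|\le C\sqrt{M(s_0,\e)/m_j(s_0,\e)},$$
while $\sqrt{m_j/M}$ is at most a constant times its value at $s_0$. Hence $\int_{s_0}^{s_1}|\eta\cdot\partial_sF|\,ds\le C\e$.

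Now write
$$\int_{s_0}^{s_1}\xi\cdot y'\,ds=\int_{s_0}^{s_1}\eta\cdot\partial_sF\,ds+\int_{s_0}^{s_1}(\xi-\eta)\cdot\partial_sF\,ds+\int_{s_0}^{s_1}\xi\cdot\partial_s(y-F)\,ds .$$
We have shown that the first term is $O(\e)$. So is the second, because $|\xi-\eta|<\e$ and the coordinates of $F$ are monotone and uniformly bounded. So is the third, by integration by parts and $|y-F|<\e$. Letting $\e\to0$ shows that the left side vanishes. This contradicts the choice of $I$. \qed

\section{Neurons that escape to infinity}\label{app:escape}

Here we prove Proposition \ref{prop:escape}. Put $q(t)=-r(t)$, $q^*=-r_*$ and $z_i(u)=u\cdot\bar X_i$. The equations for $a$ and $u$ in \eqref{eq:neuron} are
\begin{equation}\label{eq:au}
\dot a=\sum_iq_i(t)\,\sigma(z_i(u)),\qquad\dot u=a\sum_iq_i(t)\,\sigma'(z_i(u))\,\bar X_i .
\end{equation}
We call the hyperplanes $\{z_i=0\}$ \emph{walls}. They are distinct because the inputs are.

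The force from a data point is much stronger near its wall than elsewhere. A point with $q_i^*=0$ can therefore hold a neuron on its wall, and cannot be treated as a small perturbation. We will show that, on large scales, such points only project the motion onto linear subspaces that contain the radial direction.

\subsection{Forces near the walls}

\begin{lemma}\label{lem:walls}
Let $\ell>0$, and let $u$ be an absolutely continuous path on a compact interval $I$ such that
$$\dot u=w(t)+\sum_i\beta_i(t)\bar X_i,\qquad\beta_i(t)=0\ \text{ whenever }\ |z_i(u(t))|>\ell .$$
Then $\diam u(I)\le C\big(\ell+\int_I|w|\big)$, where $C$ depends only on the inputs.
\end{lemma}

\begin{proof}
Put $E=\ell+\int_I|w|$. We use induction on the number of vectors in the sum. With no vectors, the diameter is at most $E$. Suppose that the claim holds, with constant $C'$, for every proper subfamily.

Assume first that $|z_i(u(t_1))|>\ell+C'|\bar X_i|E$ for some $i$ in the family and some $t_1$. Let $I_1$ be the component of $\{t\in I:|z_i(u(t))|>\ell\}$ containing $t_1$. On $I_1$ we have $\beta_i=0$. The induction hypothesis, applied to its compact subintervals, gives $\diam u(I_1)\le C'E$. So $|z_i(u)|>\ell$ also on the closure of $I_1$. Hence $I_1=I$, and we are done.

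Otherwise $|z_i(u(t))|\le CE$ for all $i$ in the family and all $t$. The projection of $u$ onto the span of these $\bar X_i$ then has norm at most $CE$. The orthogonal component of $u$ moves by at most $\int_I|w|$.
\end{proof}

\subsection{The trapping cone}

Let $S=\{i:q_i^*\neq0\}$, which is nonempty. With the convention $\sgn0=0$, put
$$Q(u)=\sum_{i\in S}q^*_i\sgn z_i(u),\qquad v=\max_{u\in\R^{d+1}}Q(u).$$

For nonempty $S'\subset S$, the function $Q_{S'}=\sum_{i\in S'}q_i^*\sgn z_i$ is odd. It jumps across each of its walls, so it is not identically zero. It therefore takes a positive value. In particular, $v>0$. We also have
\begin{equation}\label{eq:strict}
Q(u)<v\qquad\text{if }z_i(u)=0\text{ for some }i\in S .
\end{equation}
Indeed, let $S'=\{i\in S:z_i(u)=0\}$ and choose $u'$ with $Q_{S'}(u')>0$. For small $\e>0$ we get $v\ge Q(u+\e u')=Q(u)+Q_{S'}(u')$.

Fix a maximizer of $Q$. By \eqref{eq:strict}, it gives each $z_i$ with $i\in S$ a sign $\varsigma_i=\pm1$. Define a nonempty open cone, and a function on it, by
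$$\cC=\{u:\ \varsigma_iz_i(u)>0\text{ for all }i\in S\},\qquad H(u)=\frac{C_\sigma}\kappa\sum_{i\in S}q_i^*\varsigma_i\,|z_i(u)|^{-\kappa}.$$
On $\cC$ we have $Q=v$ and
\begin{equation}\label{eq:gradH}
\nabla H=-C_\sigma\sum_{i\in S}q_i^*|z_i|^{-1-\kappa}\bar X_i,\qquad u\cdot\nabla H=-\kappa H .
\end{equation}
The terms of $H$ can have either sign, but maximality controls their sum.

\begin{lemma}\label{lem:H}
The function $H$ is positive on $\cC$. For all $B,h>0$, the set $\{u\in\cC:|u|\le B,\ H(u)\le h\}$ is compact.
\end{lemma}

\begin{proof}
Let $\mathbf e=(0,\dots,0,1)$, so that $z_i(u+\tau\mathbf e)=z_i(u)+\tau$. For $\tau>0$ with $\tau\ne|z|$,
$$\sgn z-\tfrac12\sgn(z+\tau)-\tfrac12\sgn(z-\tau)=\mathbf 1_{\{\tau>|z|\}}\sgn z .$$
Hence, for $u\in\cC$,
\begin{equation}\label{eq:Hint}
H(u)=C_\sigma\int_0^\infty\Big(v-\frac{Q(u+\tau\mathbf e)+Q(u-\tau\mathbf e)}2\Big)\frac{d\tau}{\tau^{1+\kappa}} .
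\end{equation}
The bracket is nonnegative for every $u\in\R^{d+1}$, and it equals $v$ for large $\tau$. So $H>0$.

Let $u_j\in\cC$ tend to a point $u\in\partial\cC$. For all but finitely many $\tau$, the bracket at $u_j$ converges to the bracket at $u$. For small $\tau$ the latter equals $v-Q(u)$, which is positive by \eqref{eq:strict}. Fatou's lemma gives $H(u_j)\to\infty$. This proves compactness.
\end{proof}

\subsection{The escape (Proof of Proposition \ref{prop:escape})}

Put
$$g=v\lim_{z\to+\infty}\sigma(z)>0,\qquad R(T)=T^{2/(2+\kappa)} .$$
Since $\sigma$ is odd,
\begin{equation}\label{eq:g}
\sum_iq_i^*\,\sigma(Rz_i(U))\longrightarrow g\qquad\text{as }R\to\infty,
\end{equation}
uniformly for $U$ in compact subsets of $\cC$.

\medskip
\noindent\emph{Step 1: a priori bounds.} Consider a solution of \eqref{eq:au} with $|a(0)|\le A_0$, and let $T\ge1$. Since $q$ and $\sigma$ are bounded, $|a|\le C_1T$ on $[0,T]$. By \eqref{eq:kappa}, the terms of $\dot u$ with $|z_i|>R(T)$ have $L^1$ norm on $[0,T]$ at most $CT^2R(T)^{-1-\kappa}=CR(T)$. Lemma \ref{lem:walls}, with $\ell=R(T)$, gives
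\begin{equation}\label{eq:apriori}
|u(t)-u(0)|\le C_2R(T)\qquad\text{for }0\le t\le T .
\end{equation}
The constants $C_1$ and $C_2$ do not depend on $T$ or on the solution.

Since $\cC$ is an open cone, it contains a closed ball $\mathcal B$ of radius $C_2+1$. Let $U_*$ be its centre, and fix
$$B=|U_*|+1+2C_2,\qquad h>\max\Big\{\max_{\mathcal B}H,\ \frac{8B^2}{g\kappa^2}\Big\}.$$
For $T_0\ge1$, to be chosen at the end, let $O$ be the open ball with centre $R(T_0)U_*$ and radius $R(T_0)$. Suppose that $u(0)\in O$ and $T\ge T_0$. Since $R(2T)\le2R(T)$, the bounds above give
\begin{equation}\label{eq:window}
|a|\le2C_1T\quad\text{and}\quad|u|\le BR(T)\qquad\text{on }[T,2T].
\end{equation}
We say that a solution is \emph{trapped at time $T$} if
$$a(T)\ge gT/2,\qquad u(T)\in\cC,\qquad H\big(u(T)/R(T)\big)\le h .$$

\medskip
\noindent\emph{Step 2: entering the trap.} If $u(0)\in O$, then \eqref{eq:apriori} gives $u(t)/R(T_0)\in\mathcal B$ for $t\le T_0$. By \eqref{eq:g} and \eqref{eq:cesaro}, we have $a(T_0)=gT_0+o(T_0)$ as $T_0\to\infty$, uniformly over these solutions. So, for large $T_0$, all of them are trapped at time $T_0$.

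\medskip
\noindent\emph{Step 3: staying in the trap.} We claim that there is $T_*$ such that, for $T\ge T_*$, every solution that satisfies \eqref{eq:window} and is trapped at time $T$ is also trapped at time $2T$. This statement does not involve $T_0$.

Suppose that the claim fails for solutions $(a_j,u_j)$ and times $T_j\to\infty$. Put $R_j=R(T_j)$, and for $s\in[1,2]$ define
$$\alpha_j(s)=a_j(T_js)/T_j,\qquad U_j(s)=u_j(T_js)/R_j .$$
Since $T_j^2=R_j^{2+\kappa}$, equation \eqref{eq:au} gives
\begin{equation}\label{eq:rescaled}
U_j'=\alpha_j\sum_iq_i(T_js)\,R_j^{1+\kappa}\sigma'\big(R_jz_i(U_j)\big)\,\bar X_i .
\end{equation}

By Lemma \ref{lem:H}, the set $\mathcal K=\{U\in\cC:|U|\le B,\ H(U)\le2h\}$ is compact. Let $s_j$ be the largest number in $[1,2]$ with $U_j([1,s_j])\subset\mathcal K$. Since $|U_j|\le B$ on all of $[1,2]$, either $s_j=2$ or $H(U_j(s_j))=2h$.

By \eqref{eq:cesaro}, $\delta_j:=\int_1^2|q(T_js)-q^*|\,ds\to0$. Pass to a subsequence along which $s_j\to s_\infty$ and $\alpha_j(1)\to\alpha_*\ge g/2$. Put $\alpha(s)=\alpha_*+g(s-1)$. By \eqref{eq:g}, $\alpha_j-\alpha\to0$ uniformly on $[1,s_j]$.

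Choose positive $\ell_j\to0$ with $\delta_j\ell_j^{-1-\kappa}\to0$. In \eqref{eq:rescaled} write $q_i=q_i^*+(q_i-q^*_i)$. On $[1,s_j]$ this produces three kinds of terms.
\begin{itemize}
\item The terms containing $q^*_i$ sum to $-\alpha\nabla H(U_j)+o(1)$ uniformly, by \eqref{eq:kappa}, \eqref{eq:gradH} and the compactness of $\mathcal K$.
\item The terms containing $q_i-q_i^*$, at times when $|z_i(U_j)|>\ell_j$, have $L^1$ norm at most $C\delta_j\ell_j^{-1-\kappa}$.
\item The remaining terms are multiples of vectors $\bar X_i$ with $|z_i(U_j)|\le\ell_j$.
\end{itemize}
Thus, on $[1,s_j]$,
\begin{equation}\label{eq:split}
U_j'=-\alpha\nabla H(U_j)+w_j+\sum_i\beta_{ij}\bar X_i,
\end{equation}
where $\|w_j\|_{L^1}\to0$ and $\beta_{ij}=0$ whenever $|z_i(U_j)|>\ell_j$.

Apply Lemma \ref{lem:walls} to \eqref{eq:split} on subintervals. This gives
$$|U_j(s)-U_j(s')|\le C|s-s'|+o(1),$$
uniformly for $s,s'\in[1,s_j]$. By the Arzel\`a--Ascoli argument, a subsequence of the stopped paths $U_j(\min(s,s_j))$ converges uniformly to a Lipschitz path $U$ in $\mathcal K$.

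We now identify $U'$. For $s\in(1,s_\infty)$ let $I_s=\{i:z_i(U(s))=0\}$, and let $\Pi_s$ be the orthogonal projection onto $\{\bar X_i:i\in I_s\}^\perp$. Then $\Pi_sU(s)=U(s)$. On a fixed neighbourhood of $s$, and for large $j$, we have $\beta_{ij}=0$ for all $i\notin I_s$. There $\Pi_s$ annihilates the last sum in \eqref{eq:split}. Integrating and passing to the limit, we get
$$\Pi_s\big(U(s')-U(s)\big)=-\int_s^{s'}\alpha(\tau)\,\Pi_s\nabla H(U(\tau))\,d\tau\qquad\text{for }s'\text{ near }s .$$
So $\Pi_sU'(s)=-\alpha(s)\,\Pi_s\nabla H(U(s))$ wherever $U$ is differentiable.

A zero of $z_i\circ U$ at which the derivative exists and is nonzero is isolated, so there are only countably many such zeros. Hence, for almost every $s$, we have $U'(s)\cdot\bar X_i=0$ for all $i\in I_s$, that is, $U'(s)=\Pi_sU'(s)$. We conclude that
$$U'(s)=-\alpha(s)\,\Pi_s\nabla H(U(s))\qquad\text{for almost every }s\in(1,s_\infty).$$

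By \eqref{eq:gradH} and $\Pi_sU=U$, we have $|\Pi_s\nabla H|\ge|U\cdot\nabla H|/|U|\ge\kappa H/B$. Therefore, almost everywhere,
\begin{equation}\label{eq:lyap}
\frac d{ds}\frac1{H(U)}=\frac{\alpha\,|\Pi_s\nabla H|^2}{H^2}\ge\frac{g\kappa^2}{2B^2}.
\end{equation}
In particular, $H(U(s_\infty))\le H(U(1))\le h$. So $H(U_j(s_j))<2h$ for large $j$, which forces $s_j=2$.

Integrating \eqref{eq:lyap} over $[1,2]$ gives
$$H(U(2))\le\frac{2B^2}{g\kappa^2}<\frac h4 .$$
We also have $\alpha(2)\ge3g/2$. Thus, for large $j$, we have $a_j(2T_j)\ge gT_j$, $u_j(2T_j)\in\cC$, and
$$H\big(u_j(2T_j)/R(2T_j)\big)=2^{2\kappa/(2+\kappa)}H(U_j(2))\le4H(U_j(2))<h .$$
These solutions are trapped at time $2T_j$. This contradiction proves the claim.

\medskip
Finally, choose $T_0\ge T_*$ large enough for Step 2. By induction, every solution with $|a(0)|\le A_0$ and $u(0)\in O$ is trapped at all the times $T_0,2T_0,4T_0,\dots$ \qed

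\section{Estimates for the flow and for the sampling}

\subsection{The flow}

\begin{lemma}\label{lem:flow}
Let $r,\tilde r$ be continuous, with $\int_0^t|r|\le L$ and $\int_0^t|\tilde r|\le L$. Then, with constants that depend on $L$ but not on $t$,
$$|\Theta_t^r(\theta)|\le C(1+|\theta|),\qquad|\dot\Theta_t^r(\theta)|\le C(1+|\theta|)\,|r(t)|,$$
$$|\Theta^{\tilde r}_t(\theta)-\Theta^r_t(\theta)|\le Ce^{C|\theta|}\int_0^t|\tilde r-r|\,ds .$$
If $\mu_0$ satisfies the integrability condition in \textup{(I)}, then \eqref{eq:mf} has a unique solution on $[0,\infty)$.
\end{lemma}

\begin{proof}
We have $|\dot a|+|\dot c|\le C|r|$ and $|\dot u|\le C|a||r|$. This gives the first two bounds. On a ball of radius $\rho$, the matrix $DP$ is bounded and Lipschitz with constant $C(1+\rho)$. The third bound follows from Gr\"onwall's inequality.

Fix $T$, and let $\omega$ be the radial projection of $\R^N$ onto the ball of radius $|F(\mu_0)-Y|+1$. On $C([0,T],\R^N)$ define
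$$(\mathcal Tr)(t)=\int P\circ\Theta_t^{\omega\circ r}\,d\mu_0-Y .$$
The bounds above give $|\mathcal T\tilde r-\mathcal Tr|(t)\le C\int_0^t|\tilde r-r|$. So a power of $\mathcal T$ is a contraction, and $\mathcal T$ has a unique fixed point. It satisfies $\dot r=-K_t\,\omega(r)$. Hence $|r|$ is nonincreasing, $\omega(r)=r$, and $r$ solves \eqref{eq:mf}. Conversely, every solution of \eqref{eq:mf} has nonincreasing $|r|$, and is therefore a fixed point.
\end{proof}

\subsection{The sampling}

\begin{lemma}\label{lem:conc}
Let $W\ge0$ have finite $\mu_0$-moments of all orders. Let $\phi_\tau$ be functions indexed by a bounded subset of $\R^m$, with $|\phi_\tau|\le W$ and $|\phi_\tau-\phi_{\tau'}|\le W|\tau-\tau'|$. Then, for large $n$, with probability at least $1-n^{-3}$,
$$\sup_\tau\Big|\int\phi_\tau\,d(\mu_0^{(n)}-\mu_0)\Big|\le C\sqrt{\log n/n}.$$
\end{lemma}

\begin{proof}
Outside an event of probability $O(n^{-4})$, all sampled neurons satisfy $W\le n^{1/4}$. Replacing $\phi_\tau$ by $\phi_\tau\mathbf 1_{\{W\le n^{1/4}\}}$ changes its mean by $O(n^{-1})$. The truncated functions have bounded variance and are bounded by $n^{1/4}$.

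By Bernstein's inequality, for $C$ large, each of them deviates from its mean by more than $C\sqrt{\log n/n}$ with probability at most $n^{-m-4}$. Take a union bound over a net of mesh $1/n$, which has $O(n^m)$ points. Passing from the net to a general $\tau$ costs at most $2n^{-3/4}$.
\end{proof}

\end{document}
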